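\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[colorlinks,allcolors=red]{hyperref}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{asm}[dfn]{Assumption}

\theoremstyle{plain}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{alg}[dfn]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\dual}[1]{\langle #1 \rangle}
\newcommand{\scal}[1]{( #1 )_Z}

\title{A Short Convergence Proof for an Augmented Lagrangian Method in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{
\small\textbf{\abstractname.}
Kanzow, Steck and Wachsmuth showed that a limit point of their safeguarded
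augmented Lagrangian method is a KKT point if the penalty parameters stay
bounded, or if the point is feasible and satisfies the Zowe-Kurcyusz condition.
We give a simpler proof of this theorem. Complementarity follows from one
pointwise inequality, and the multipliers are bounded by applying the uniform
boundedness principle to a rescaled sequence. No open mapping theorem and no
convergence theorem of measure theory is needed. We also obtain a short proof
of the companion result on global minimizers.
\par\addvspace{\baselineskip}
}

{
\small\textbf{Keywords.}
Augmented Lagrangian method, Banach space, KKT conditions, Zowe-Kurcyusz
condition, uniform boundedness principle.
\par\addvspace{\baselineskip}
}

\section{Introduction}

Consider the problem
\begin{equation}\label{Eq:Opt}\tag{$P$}
   \min\ f(x) \quad\text{subject to}\quad g(x)\le 0,
\end{equation}
where $f:X\to\R$ and $g:X\to Y$ for real Banach spaces $X$ and $Y$, and $Y$
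inherits its order from an embedding into $L^2(\Omega)$. The purpose of this
paper is to simplify the convergence theory of the augmented Lagrangian method
which Kanzow, Steck and Wachsmuth \cite{KSW} proposed for \eqref{Eq:Opt}.

That method extends the safeguarded schemes of finite-dimensional optimization,
see \cite{BM} and, for a recent variant, \cite{BDM}. Its main convergence
theorem, summarized at the end of \cite[Sec.~6]{KSW}, concerns subproblems which
are solved to approximate stationarity. It states that a limit point of the
iterates is a KKT point if the penalty parameters are bounded, or if the point
is feasible and satisfies the Zowe-Kurcyusz condition. There are two things to
prove. The first is asymptotic complementarity, for which \cite{KSW} gives
separate proofs for bounded and unbounded penalty parameters, the latter by
almost everywhere convergent subsequences and dominated convergence. The second
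is the boundedness of the multipliers, which \cite{KSW} derives from the
generalized open mapping theorem of Zowe and Kurcyusz \cite[Thm.~2.1]{ZK}.

The simplest later treatment known to us is that of Steck \cite{Steck} and
B\"orgens, Kanzow and Steck \cite{BKS}, see also \cite{BKMW}. It allows general
convex constraint sets, dispenses with two technical assumptions of \cite{KSW},
and replaces the measure theory by a projection estimate which is valid along
the whole sequence of iterates. The bound on the multipliers, however, still
rests on a generalized open mapping theorem. In a different direction, Tan
\cite[Sec.~4]{Tan} uses the uniform boundedness principle to prove the existence
of multipliers in Hilbert spaces. He works with a linearized problem, so that
the constraint operator is fixed. For the iterates of a nonlinear problem, the
operators $g'(x^k)$ vary, and the resulting errors are multiplied by the very
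norms which are to be bounded.

Our main observation is that a rescaling removes this obstacle. If $\delta_k$
is the distance of $(g(x^k),g'(x^k))$ from its limit and $\lambda^k$ is the
multiplier, then the Zowe-Kurcyusz condition, read as a purely algebraic
statement, shows that the functionals
\begin{equation*}
   \frac{\lambda^k}{1+\delta_k\|\lambda^k\|}
\end{equation*}
are pointwise bounded. They are therefore bounded in norm, and so are the
$\lambda^k$ because $\delta_k\to0$. For complementarity, we adopt from
\cite{BKS,Steck} the idea of an estimate along the whole sequence, and reduce
its proof to a pointwise inequality. These two steps yield the main theorem in
full. Since the second step also shortens the proof of the other general
convergence theorem in \cite{KSW}, which deals with global minimizers, we
include that result as well.

Section~\ref{Sec:Prelims} fixes the setting and contains the rescaling lemma.
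In Section~\ref{Sec:Method}, we recall the algorithm and prove the
complementarity estimate. Section~\ref{Sec:Global} treats global minimizers and
is not used afterwards. The passage from asymptotic to exact KKT conditions is
carried out in Section~\ref{Sec:KKT}, and the main theorem
(Theorem~\ref{Thm:Main}) follows in Section~\ref{Sec:Convergence}.
Section~\ref{Sec:Final} compares the proof with the earlier ones.

\textbf{Notation:} Duality pairings are written $\dual{\cdot,\cdot}$, and
$\scal{\cdot,\cdot}$ is the scalar product of $Z=L^2(\Omega)$. For $z\in Z$, we
put $z_+:=\max\{z,0\}$ and $z_-:=\max\{-z,0\}$, and we abbreviate
$g_\pm(x):=(g(x))_\pm$. Strong and weak convergence along an infinite set
$\K\subset\N$ are denoted by $\to_\K$ and $\wto_\K$. A (weak) limit point is the
(weak) limit of a subsequence.

\section{Preliminaries and Assumptions}\label{Sec:Prelims}

Our setting is that of \cite{KSW}. Thus, $\Omega$ is a measure space and $Y$ is
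continuously and densely embedded in $Z:=L^2(\Omega)$. The relevant cones are
\begin{gather*}
   K_Z:=\{z\in Z\mid z\ge0\text{ a.e.}\},\qquad K_Y:=Y\cap K_Z,\\
   K_Y^+:=\{\lambda\in Y^*\mid \dual{\lambda,y}\ge0\ \text{for all }y\in K_Y\},
\end{gather*}
and $x$ is feasible if $-g(x)\in K_Y$. Each $z\in Z$ acts on $Y$ by
$\dual{z,y}:=\scal{z,y}$. In this sense, $Z\subset Y^*$ and $K_Z\subset K_Y^+$.

\begin{asm}\label{Asm:General}
Each of our theorems uses one of the following conditions.
\begin{enumerate}[label=(A\arabic*),leftmargin=1.5cm]
   \item The functions $f$ and $\|g_+\|_Z$ are weakly sequentially lower
      semicontinuous.\label{Asm:Lsc}
   \item The mappings $f$ and $g$ are of class $C^1$ in the sense of
      Fr\'echet.\label{Asm:C1}
\end{enumerate}
\end{asm}

\noindent
The main theorem of \cite{KSW} has two further hypotheses: (A3), that
$y\mapsto|y|$ maps $Y$ continuously into itself, and (A4), that bounded
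sequences in $Y^*$ have weak-$^*$ convergent subsequences. We do not assume
them.

We use two textbook facts \cite[Thms.~2.2 and 3.16]{Brezis}. By the uniform
boundedness principle, a pointwise bounded sequence in $Y^*$ is bounded in norm.
By the Banach-Alaoglu theorem, a bounded sequence $(\lambda^k)$ in $Y^*$ has a
weak-$^*$ cluster point $\lambda$; in particular, $\dual{\lambda,y}$ is a
cluster point of the real sequence $(\dual{\lambda^k,y})$ for each $y\in Y$.

The following lemma shows that the test points in the uniform boundedness
principle may move, as long as they all converge at a common rate.

\begin{lem}\label{Lem:UBP}
Let $(\lambda^k)\subset Y^*$ and $0\le\delta_k\to0$. Suppose that, for every
$y\in Y$, there are a constant $C\ge0$ and a sequence $(y^k)\subset Y$ with
\begin{equation*}
   \|y^k-y\|_Y\le C\delta_k \quad\text{and}\quad \dual{\lambda^k,y^k}\ge-C
   \quad\text{for all }k.
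\end{equation*}
Then $(\lambda^k)$ is bounded in $Y^*$.
\end{lem}

\begin{proof}
Put $\mu^k:=\lambda^k/(1+\delta_k\|\lambda^k\|)$. For fixed $y$, the hypothesis
gives $\dual{\lambda^k,y}\ge-C-C\delta_k\|\lambda^k\|$, that is,
$\dual{\mu^k,y}\ge-C$. The same reasoning applies to $-y$. Hence, $(\mu^k)$ is
pointwise bounded, and $M:=\sup_k\|\mu^k\|$ is finite. Now
$\|\lambda^k\|\le M+M\delta_k\|\lambda^k\|$ yields $\|\lambda^k\|\le2M$ as soon
as $M\delta_k\le1/2$.
\end{proof}

\noindent
It would not suffice to require $y^k\to y$. In $Y=\ell^2$ with unit vectors
$e_k$, the unbounded sequence $\lambda^k=ke_k$ satisfies
$\dual{\lambda^k,y^k}=0$ for $y^k:=y-\dual{e_k,y}e_k\to y$.

\section{The Augmented Lagrangian Method}\label{Sec:Method}

For $\rho>0$ and $w\in Z$, the augmented Lagrangian of \eqref{Eq:Opt} is
\begin{equation*}
   L_\rho(x,w):=f(x)+\frac{1}{2\rho}\bigl\|(w+\rho g(x))_+\bigr\|_Z^2.
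\end{equation*}
The method below is \cite[Alg.~3.1]{KSW}. We omit the stopping test because the
convergence theory concerns infinite runs.

\begin{alg}\label{Alg:ALM}\leavevmode
\begin{itemize}[font=\normalfont,leftmargin=1.5cm]
   \item[(S.0)] Fix $(x^0,\lambda^0)\in X\times Z$, $w^{\max}\in K_Z$, and
      parameters $\rho_0>0$, $0<\tau<1<\gamma$. Start with $k=0$.
   \item[(S.1)] Pick $w^k\in Z$ with $0\le w^k\le w^{\max}$, and let $x^{k+1}$
      be an approximate solution of $\min_{x\in X}L_{\rho_k}(x,w^k)$.
   \item[(S.2)] Put
      \begin{equation*}
         \lambda^{k+1}:=\bigl(w^k+\rho_kg(x^{k+1})\bigr)_+,\qquad
         v^k:=\min\bigl\{-g(x^{k+1}),\,w^k/\rho_k\bigr\}.
      \end{equation*}
   \item[(S.3)] Put $\rho_{k+1}:=\rho_k$ if $k=0$ or
      $\|v^k\|_Z\le\tau\|v^{k-1}\|_Z$, and $\rho_{k+1}:=\gamma\rho_k$ if not.
      Increase $k$ by one and return to \textnormal{(S.1)}.
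\end{itemize}
\end{alg}

\noindent
The two meanings of ``approximate solution'' will be specified in
Assumptions~\ref{Asm:Global} and~\ref{Asm:Stat}. Neither is needed in this
section. The definitions and $w^k\ge0$ give
\begin{equation}\label{Eq:Identities}
   \lambda^{k+1}=w^k-\rho_kv^k \quad\text{and}\quad g_+(x^{k+1})=v^k_-.
\end{equation}
Thus, the negative part of $v^k$ measures infeasibility. Its positive part
controls complementarity and always tends to zero.

\begin{lem}\label{Lem:Compl}
Either $\rho_k\to\infty$, or $(\rho_k)$ is bounded and $v^k\to0$ in $Z$. In both
cases,
\begin{equation}\label{Eq:Compl}
   0\le\scal{\lambda^{k+1},g_-(x^{k+1})}\le r_k:=\scal{w^k,v^k_+}\to0.
\end{equation}
\end{lem}

\begin{proof}
If the nondecreasing sequence $(\rho_k)$ is bounded, then the test in (S.3) is
passed for all large $k$, so $v^k\to0$. If $\rho_k\to\infty$, then
$0\le v^k_+\le w^{\max}/\rho_k$. Either way, $v^k_+\to0$ and hence $r_k\to0$.
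At the points of $\Omega$ where $\lambda^{k+1}g_-(x^{k+1})\ne0$, we have
$0<-g(x^{k+1})<w^k/\rho_k$, so that $g_-(x^{k+1})=v^k_+$ and
$\lambda^{k+1}\le w^k$. Therefore,
$0\le\lambda^{k+1}g_-(x^{k+1})\le w^kv^k_+$ a.e., and integration gives
\eqref{Eq:Compl}.
\end{proof}

\section{Global Minimization}\label{Sec:Global}

In this section, the subproblems are solved globally up to a vanishing error.

\begin{asm}\label{Asm:Global}
There are numbers $\varepsilon_k\to0$ such that
$L_{\rho_k}(x^{k+1},w^k)\le L_{\rho_k}(x,w^k)+\varepsilon_k$ for every $k$ and
every $x\in X$.
\end{asm}

\noindent
The next result is \cite[Thm.~4.2]{KSW}. We read off both of its parts from one
inequality. The expansion of $L_\rho$ in terms of $v^k$ which leads to it is
standard, cf.\ the proof of \cite[Thm.~3.5]{BDM}.

\begin{thm}\label{Thm:Global}
Under \ref{Asm:Lsc} and Assumption~\ref{Asm:Global}, every weak limit point
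$\bar x$ of the iterates of Algorithm~\ref{Alg:ALM} has the following
properties.
\begin{enumerate}[label=\textnormal{(\alph*)}]
   \item It minimizes $\|g_+\|_Z^2$ over $X$.
   \item If it is feasible, then it solves \eqref{Eq:Opt}.
\end{enumerate}
\end{thm}

\begin{proof}
Let $x^{k+1}\wto_\K\bar x$ and $x\in X$. Assumption~\ref{Asm:Global},
\eqref{Eq:Identities} and $(w^k+\rho_kg(x))_+\le w^k+\rho_kg_+(x)$ imply
\begin{equation*}
   f(x^{k+1})+\frac{1}{2\rho_k}\|w^k-\rho_kv^k\|_Z^2\le
   f(x)+\frac{1}{2\rho_k}\|w^k+\rho_kg_+(x)\|_Z^2+\varepsilon_k.
\end{equation*}
We expand the squares and use $\scal{w^k,v^k}\le r_k$ and
$\|v^k\|_Z\ge\|g_+(x^{k+1})\|_Z$ to get
\begin{equation}\label{Eq:Penalty}
   f(x^{k+1})+\frac{\rho_k}{2}\|g_+(x^{k+1})\|_Z^2\le
   f(x)+\frac{\rho_k}{2}\|g_+(x)\|_Z^2+\scal{w^k,g_+(x)}+r_k+\varepsilon_k.
\end{equation}

\noindent
(a): If $(\rho_k)$ is bounded, then $g_+(x^{k+1})=v^k_-\to0$, so
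$g_+(\bar x)=0$ by \ref{Asm:Lsc}. Otherwise, divide \eqref{Eq:Penalty} by
$\rho_k/2\to\infty$. By \ref{Asm:Lsc}, the values $f(x^{k+1})$, $k\in\K$, are
bounded below, and
$\|g_+(\bar x)\|_Z^2\le\liminf_{k\in\K}\|g_+(x^{k+1})\|_Z^2\le\|g_+(x)\|_Z^2$.
\medskip

\noindent
(b): For feasible $x$, \eqref{Eq:Penalty} gives
$f(x^{k+1})\le f(x)+r_k+\varepsilon_k$. Hence, $f(\bar x)\le f(x)$ by
\ref{Asm:Lsc} and Lemma~\ref{Lem:Compl}.
\end{proof}

\section{Sequential KKT Conditions}\label{Sec:KKT}

This section does not refer to the algorithm. We assume \ref{Asm:C1} and recall
the optimality conditions used in \cite{KSW}.

\begin{dfn}\label{Dfn:KKT}
A feasible point $\bar x$ is a \emph{KKT point} with multiplier
$\lambda\in K_Y^+$ if
\begin{equation*}
   f'(\bar x)+g'(\bar x)^*\lambda=0 \quad\text{and}\quad
   \dual{\lambda,g(\bar x)}=0.
\end{equation*}
It satisfies the \emph{asymptotic KKT (AKKT) conditions} if
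$f'(x^k)+g'(x^k)^*\lambda^k\to0$ and $\dual{\lambda^k,g_-(x^k)}\to0$ for some
sequences $x^k\to\bar x$ and $(\lambda^k)\subset K_Y^+$.
\end{dfn}

\noindent
In the last pairing, it is understood that $g_-(x^k)\in Y$, as is the case under
(A3), or that $\lambda^k\in K_Z$, as is the case in Algorithm~\ref{Alg:ALM}.
Since $g\ge-g_-$, the AKKT conditions imply
\begin{equation}\label{Eq:Seq}
   \lambda^k\in K_Y^+,\qquad f'(x^k)+g'(x^k)^*\lambda^k\to0,\qquad
   \liminf_{k\to\infty}\dual{\lambda^k,g(x^k)}\ge0.
\end{equation}
This one-sided form, which is the one used in \cite{BKMW,Steck}, is all we need.
The constraint qualification is that of \cite{ZK}.

\begin{dfn}\label{Dfn:ZK}
A feasible point $\bar x$ satisfies the \emph{Zowe-Kurcyusz condition} if
$g'(\bar x)X+\operatorname{cone}(K_Y+g(\bar x))=Y$, that is, if every $y\in Y$
can be written as
\begin{equation}\label{Eq:ZK}
   y=g'(\bar x)h+t\bigl(c+g(\bar x)\bigr)
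   \quad\text{with}\quad h\in X,\ c\in K_Y,\ t\ge0.
\end{equation}
\end{dfn}

\noindent
The following theorem contains \cite[Thm.~5.5]{KSW}. Its proof requires no bound
on $h$, $c$ or $t$ in terms of $y$.

\begin{thm}\label{Thm:ZK}
Assume \ref{Asm:C1}, let $x^k\to\bar x$ with $\bar x$ feasible, and let
$(\lambda^k)$ satisfy \eqref{Eq:Seq}.
\begin{enumerate}[label=\textnormal{(\alph*)}]
   \item Under the Zowe-Kurcyusz condition at $\bar x$, the sequence
      $(\lambda^k)$ is bounded in $Y^*$.
   \item If $(\lambda^k)$ is bounded in $Y^*$, then $\bar x$ is a KKT point, and
      every weak-$^*$ cluster point of $(\lambda^k)$ is a multiplier.
\end{enumerate}
\end{thm}

\begin{proof}
By \ref{Asm:C1}, we have
$\delta_k:=\|g(x^k)-g(\bar x)\|_Y+\|g'(x^k)-g'(\bar x)\|\to0$.\medskip

\noindent
(a): Write $y\in Y$ as in \eqref{Eq:ZK} and put $y^k:=g'(x^k)h+t(c+g(x^k))$.
Then $\|y^k-y\|_Y\le(\|h\|_X+t)\delta_k$, and
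\begin{equation*}
   \dual{\lambda^k,y^k}=\dual{g'(x^k)^*\lambda^k,h}+t\dual{\lambda^k,c}
   +t\dual{\lambda^k,g(x^k)}.
\end{equation*}
By \eqref{Eq:Seq}, the first term converges, the second is nonnegative, and the
third is bounded below. Hence, Lemma~\ref{Lem:UBP} applies.\medskip

\noindent
(b): Since $\delta_k\|\lambda^k\|\to0$ and $f'(x^k)\to f'(\bar x)$, we may
replace $x^k$ by $\bar x$ in \eqref{Eq:Seq}. Let $\lambda$ be a weak-$^*$
cluster point of $(\lambda^k)$; one exists by the Banach-Alaoglu theorem.
Testing with $c\in K_Y$, with $g'(\bar x)h$ for $h\in X$, and with $g(\bar x)$,
we find that $\lambda\in K_Y^+$, $f'(\bar x)+g'(\bar x)^*\lambda=0$, and
$\dual{\lambda,g(\bar x)}\ge0$. The last inequality is an equality because
$-g(\bar x)\in K_Y$.
\end{proof}

\noindent
Under the additional hypotheses of \cite{KSW}, this proof does not even need the
two textbook facts. Assumption (A4) provides the cluster point in (b). Under
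(A3), the uniform boundedness principle for the functionals $\mu^k\in K_Y^+$ of
Lemma~\ref{Lem:UBP} follows from the series argument familiar from Banach
lattices. Indeed, if $(\mu^k)$ is unbounded, then along a subsequence there are
$u^k\to0$ with $\dual{\mu^k,u^k}\to\infty$. By (A3), $|u^k|\to0$ in $Y$, so the
series $y:=\sum|u^k|$ converges when taken over a further subsequence. Along
this subsequence, $y\ge u^k$ and thus
$\dual{\mu^k,y}\ge\dual{\mu^k,u^k}\to\infty$, so $(\mu^k)$ is not pointwise
bounded.

\section{Convergence to KKT Points}\label{Sec:Convergence}

We return to Algorithm~\ref{Alg:ALM} and now ask only for approximate
stationarity in the subproblems.

\begin{asm}\label{Asm:Stat}
The derivatives with respect to $x$ satisfy $L_{\rho_k}'(x^{k+1},w^k)\to0$ in
$X^*$.
\end{asm}

\noindent
The function $z\mapsto\frac12\|z_+\|_Z^2$ has the Fr\'echet derivative $z_+$,
because $|(a+b)_+^2-a_+^2-2a_+b|\le b^2$ for real $a$ and $b$. Under
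\ref{Asm:C1}, the assumption therefore reads
\begin{equation}\label{Eq:Stat}
   f'(x^{k+1})+g'(x^{k+1})^*\lambda^{k+1}\to0.
\end{equation}
We can now prove the main theorem. Parts (a) and (b) contain Theorems~6.4 and
6.3 of \cite{KSW}, and part (c) contains the conclusion drawn there from
Theorems~6.4 and 5.5. Part (d) is \cite[Thm.~6.2]{KSW}; we add it for
completeness, with its original argument.

\begin{thm}\label{Thm:Main}
Assume \ref{Asm:C1} and Assumption~\ref{Asm:Stat}, and let the iterates of
Algorithm~\ref{Alg:ALM} satisfy $x^{k+1}\to_\K\bar x$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
   \item If $\bar x$ is feasible, then it satisfies the AKKT conditions, with
      the sequence $(x^{k+1},\lambda^{k+1})_{k\in\K}$.
   \item If $(\rho_k)$ is bounded, then $\bar x$ is a KKT point with a
      multiplier in $Z$.
   \item If $\bar x$ is feasible and satisfies the Zowe-Kurcyusz condition,
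      then $(\lambda^{k+1})_{k\in\K}$ is bounded in $Y^*$ and $\bar x$ is a KKT
      point.
   \item In all cases, $\bar x$ is a stationary point of $\|g_+\|_Z^2$, that is,
      $g'(\bar x)^*g_+(\bar x)=0$.
\end{enumerate}
\end{thm}

\begin{proof}
(a): This follows from $\lambda^{k+1}\in K_Z$, \eqref{Eq:Compl} and
\eqref{Eq:Stat}.\medskip

\noindent
(b): Here $v^k\to0$ by Lemma~\ref{Lem:Compl}. So \eqref{Eq:Identities} shows
that $\bar x$ is feasible and that $(\lambda^{k+1})$ is bounded in $Z$. Regard
$g$ as a $C^1$ mapping into $Z$, and apply (a) and Theorem~\ref{Thm:ZK}\,(b)
with $Z$ in the role of $Y$. This gives a multiplier in
$K_Z^+=K_Z\subset K_Y^+$.\medskip

\noindent
(c): Combine (a) with Theorem~\ref{Thm:ZK}.\medskip

\noindent
(d): If $(\rho_k)$ is bounded, then $g_+(\bar x)=0$ by (b). Otherwise,
$\lambda^{k+1}/\rho_k=(w^k/\rho_k+g(x^{k+1}))_+\to_\K g_+(\bar x)$ in $Z$, and
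the claim follows on dividing \eqref{Eq:Stat} by $\rho_k$.
\end{proof}

\section{Final Remarks}\label{Sec:Final}

The convergence statements in this paper are due to \cite{KSW}, and the fact that
(A3) and (A4) can be avoided is known from \cite{BKS,Steck}. Our contribution is
the proof, which is simpler in two places.

The principal one is the bound on the multipliers. The earlier proofs first
upgrade the constraint qualification to a quantitative statement, namely that all
$y$ in some ball admit decompositions \eqref{Eq:ZK} with uniformly bounded
components. This is the generalized open mapping theorem, whose usual proof
consists of a Baire argument followed by successive approximation. They then
estimate $\dual{\lambda^k,y}$ uniformly over the ball. We keep only the last step
of that reasoning, in which a small multiple of $\|\lambda^k\|$ is absorbed into
the left-hand side. The quantitative statement is neither cited nor reproved.
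Accordingly, our proof of Theorem~\ref{Thm:ZK} uses neither the completeness of
$X$ nor the closedness of $K_Y$, on which the successive approximation depends.
Lemma~\ref{Lem:UBP} is elementary and may well be folklore, but we have not seen
it used for this purpose. The closest argument we know is the one for a fixed
linear operator in \cite{Tan}.

The other place is complementarity. The inequality
$\lambda^{k+1}g_-(x^{k+1})\le w^kv^k_+$ replaces Lemma~2.2 of \cite{KSW}, the
computation in the proof of its Theorem~6.3, and the proof of its Theorem~6.4.
The same quantity $r_k$ removes the case distinction from the proof of global
optimality.

This second simplification uses the order of $L^2(\Omega)$, but the first does
not. For a constraint $g(x)\in K$ with a convex set $K\subset Y$, the constraint
qualification reads $Y=g'(\bar x)X+\operatorname{cone}(g(\bar x)-K)$, and the
asymptotic KKT sequences of \cite[Def.~3.1]{BKMW} satisfy
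$\liminf_k\dual{\lambda^k,g(x^k)-c}\ge0$ for all $c\in K$. The proof of
Theorem~\ref{Thm:ZK}\,(a) then applies with $y^k:=g'(x^k)h+t(g(x^k)-c)$.

\begin{thebibliography}{9}

\bibitem{BDM}
E.~G. Birgin, A.~De~Marchi, and P.~Mehlitz.
\newblock Elastically safeguarded augmented {L}agrangian methods.
\newblock arXiv:2607.02697, 2026.

\bibitem{BM}
E.~G. Birgin and J.~M. Mart\'{\i}nez.
\newblock {\em Practical Augmented {L}agrangian Methods for Constrained
  Optimization}.
\newblock SIAM, Philadelphia, 2014.

\bibitem{BKMW}
E.~B\"orgens, C.~Kanzow, P.~Mehlitz, and G.~Wachsmuth.
\newblock New constraint qualifications for optimization problems in {B}anach
  spaces based on asymptotic {KKT} conditions.
\newblock {\em SIAM J. Optim.}, 30(4):2956--2982, 2020.
\newblock arXiv:1912.06531.

\bibitem{BKS}
E.~B\"orgens, C.~Kanzow, and D.~Steck.
\newblock Local and global analysis of multiplier methods for constrained
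  optimization in {B}anach spaces.
\newblock {\em SIAM J. Control Optim.}, 57(6):3694--3722, 2019.

\bibitem{Brezis}
H.~Brezis.
\newblock {\em Functional Analysis, {S}obolev Spaces and Partial Differential
  Equations}.
\newblock Springer, New York, 2011.

\bibitem{KSW}
C.~Kanzow, D.~Steck, and D.~Wachsmuth.
\newblock An augmented {L}agrangian method for optimization problems in
  {B}anach spaces.
\newblock {\em SIAM J. Control Optim.}, 56(1):272--291, 2018.
\newblock Results are numbered as in arXiv:1807.04467.

\bibitem{Steck}
D.~Steck.
\newblock {\em Lagrange Multiplier Methods for Constrained Optimization and
  Variational Problems in {B}anach Spaces}.
\newblock PhD thesis, Universit\"at W\"urzburg, 2018.

\bibitem{Tan}
Z.~Tan.
\newblock On {L}agrange multipliers of constrained optimization in {H}ilbert
  spaces.
\newblock arXiv:2306.03261, 2023.

\bibitem{ZK}
J.~Zowe and S.~Kurcyusz.
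\newblock Regularity and stability for the mathematical programming problem in
  {B}anach spaces.
\newblock {\em Appl. Math. Optim.}, 5(1):49--62, 1979.

\end{thebibliography}

\end{document}
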